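# The Implicit Bias of Stochastic Gauss–Newton: A Closed Form and an Exponential Separation from Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) limit, gradient descent and the ordinary Gauss–Newton method select the same interpolant. We show that the stochastic Gauss–Newton (SGN) method of Cayci (2025), whose preconditioner accumulates past Jacobians, can select a very different one. First, for full batches and smooth overparameterized models, we derive a closed form for the trajectory of SGN, with an error bound that is uniform in time. For shallow networks of width $m$ and damping of order $m^{-1/2}$, it yields a new infinite-width limit that is nonlinear in the labels, although the tangent kernel stays constant. Second, we prove that this limit learns noisy parities from polynomially many samples on a problem where every kernel method needs exponentially many. With another step size, it interpolates the same data and learns the negative of the target.

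## 1 Introduction

A network with more parameters than samples can fit its data in many ways, and the optimizer decides which fit is returned. For wide networks in the NTK scaling, existing theory suggests that Gauss–Newton preconditioning has no influence on this decision. The network behaves like its linearization, and preconditioning with the sample Gauss–Newton matrix gives a faster route to the minimum-norm interpolant found by gradient descent (Zhang et al., 2019; Amari et al., 2021).

Cayci (2025) studied a variant, SGN, in which the preconditioner sums the Gauss–Newton matrices of all past iterates. That work bounds the training error and the uniform stability of SGN, but does not identify the predictor it returns. We address two questions.

- **Implicit bias:** *Which interpolant does SGN select?*
- **Generalization:** *Can this selection change the number of samples needed to learn?*

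Both answers come from the memory of the preconditioner. In a network of width $m$, the Jacobian moves by about $m^{-1/2}$ during training. A part of the gradient of this size therefore falls outside the directions in which curvature has accumulated, and SGN divides that part by the damping factor $\lambda$. When $\lambda\asymp m^{-1/2}$, the result is a displacement of order one. It leaves the training predictions unchanged and alters the test predictions.

### 1.1 Main Contributions

**• A closed form for the trajectory.** Let $J$ be the Jacobian at initialization, $\Pi$ the projector onto its null space, and $S$ the label-weighted sum of the Hessians of the model. Theorem 1 shows that
$$w_k\approx w_0+F_k(\lambda^{-1}\Pi S)\,J^+\boldsymbol y$$
for explicit polynomials $F_k$. The error bound is non-asymptotic and uniform in $k$, so it also describes the final interpolant.

**• A new infinite-width limit.** For shallow networks with $\lambda\to0$, SGN selects the NTK interpolant if $\lambda\sqrt m\to\infty$. If $\lambda\sqrt m$ has a finite positive limit, its predictor is an explicit power series in the labels (Theorem 2). The limiting training curves are the same in both cases.

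**• An exponential separation.** With suitable step size and damping, SGN on a fully connected $\tanh$ network learns noisy parities of $\ell$ bits, embedded among irrelevant coordinates, from $\mathrm{poly}(\ell)$ samples (Theorem 3). Every kernel method needs $2^{\Omega(\ell)}$ samples on this problem. The update rule, scaling and initialization are those of Cayci (2025). Both layers are trained, and SGN runs until it interpolates.

**Scope.** We treat full batches. Theorem 1 allows any architecture, but at critical damping we verify its hypotheses only for one hidden layer. The separation concerns sample complexity at infinite width, and we make no claim of computational efficiency.

### 1.2 Related Works

**Second-order methods for wide networks.** Zhang et al. (2019), Cai et al. (2019), Karakida and Osawa (2020) and Cayci (2024) extend the analysis of lazy training (Jacot et al., 2018; Chizat et al., 2019) to Gauss–Newton and natural gradient methods. Riedl et al. (2026) obtain a linearized limit for regularized Newton. These analyses use the curvature at the current iterate. Non-kernel behavior has been studied under other scalings of the network (Arbel et al., 2023; Ishikawa and Karakida, 2024), and as a correction that vanishes with the width (Roberts et al., 2022). To our knowledge, Theorem 2 is the first non-kernel limit for a Gauss–Newton method in the NTK scaling.

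**Cumulative preconditioners.** Accumulating Gauss–Newton matrices goes back to the extended Kalman filter (Bertsekas, 1996; Ollivier, 2018). In robotics, linearizing at changing points is known to corrupt such filters along unobservable directions (Julier and Uhlmann, 2001; Huang et al., 2010). Our mechanism is related, with the null space of $J$ in the role of the unobservable directions.

**Learning beyond kernels.** Bai and Lee (2020) and Nichani et al. (2022) exploit the Hessian of a wide network through randomization or added regularizers. Infinite-width networks with suitable explicit regularization are also known to outperform kernels (Bach, 2017; Wei et al., 2019). Here nothing is added to the loss, and the linearization of the network remains accurate. Our proof borrows spiked inputs (Ghorbani et al., 2020) and the fact that irrelevant coordinates act as a ridge penalty (El Karoui, 2010; Liang and Rakhlin, 2020).

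### 1.3 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $J^+$ is the pseudoinverse of $J$. The norm $\|\cdot\|_{L^2}$ is taken with respect to the input distribution. Empty products equal one. The constant $C$ may change from line to line.

## 2 Problem Setup

### 2.1 Supervised Learning Problem

The training samples $(x_j,y_j)$, $j\in[n]$, are independent copies of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. We write $\boldsymbol y=(y_j)_j$ and $f^\star(x)=\mathbb E[y\mid x]$. The excess risk of a predictor $f$ is $\|f-f^\star\|_{L^2}^2$.

For a model $\varphi(x;w)$ that is twice continuously differentiable in $w\in\mathbb R^p$, let $\boldsymbol\varphi(w)=(\varphi(x_j;w))_j$. Its Jacobian is $J(w)\in\mathbb R^{n\times p}$.

### 2.2 Wide Neural Networks

Our main example is
$$\varphi(x;w)=\frac1{\sqrt m}\sum_{i=1}^m\phi(x;\theta^{(i)}),\qquad \phi(x;\theta)=c\,\sigma(W\cdot x),\qquad \theta=(c,W)\in\mathbb R^{1+d},\tag{1}$$
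where $\sigma$ and its first three derivatives are bounded.

We use the symmetric initialization of Cayci (2025, Corollary 1). The first $m/2$ neurons are drawn independently from $\pi=\mathcal N(0,I_{d+1})$, and the others are copies with $c$ negated. Thus $\varphi(\cdot\,;w_0)=0$.

## 3 Stochastic Gauss–Newton for Empirical Risk Minimization

SGN has a step size $\eta$, a curvature weight $\alpha$ and a damping factor. Only their ratios matter, so we normalize $\alpha=1$ and denote the step size by $\xi$ and the damping by $\lambda$. With the square loss and batch size $n$, the method is
$$H_t=\lambda I+\sum_{s=0}^tJ_s^\top J_s,\qquad w_{t+1}=\mathrm{proj}^{H_t}_{\mathcal C}\big(w_t+\xi H_t^{-1}J_t^\top r_t\big).\tag{2}$$
Here $J_t=J(w_t)$, $r_t=\boldsymbol y-\boldsymbol\varphi(w_t)$, and the projection onto the closed convex set $\mathcal C$ uses the $H_t$-norm. We assume $\xi>1$ throughout. This includes the range $\xi\ge2$ of Cayci (2025, Theorem 1).

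**Remark 1 (The role of memory).** Without memory, the step would be $\xi J_t^\top(J_tJ_t^\top+\lambda I)^{-1}r_t$. For a nondegenerate kernel, its component in $\ker J_0$ is $O(\|J_t-J_0\|\,\|r_t\|)$, uniformly in $\lambda\ge0$. The amplification by $1/\lambda$ studied below is therefore absent.

## 4 Finite-Time Characterization of SGN

### 4.1 A Closed Form for the Trajectory

Write $J=J_0$, and define
$$\Pi=I-J^+J,\qquad S(w)=\sum_{j=1}^ny_j\nabla_w^2\varphi(x_j;w),\qquad T=\lambda^{-1}\Pi S(w_0).$$
The scalar quantities that describe the trajectory are
$$\rho_t=\prod_{s=1}^t\Big(1-\frac\xi s\Big),\qquad F_k(z)=\sum_{t=0}^{k-1}(\rho_t-\rho_{t+1})\prod_{s=0}^{t-1}(1+\xi\rho_sz)=\sum_{i\ge0}a_{k,i}z^i .$$
Since $|\rho_t|\le C(t+1)^{-\xi}$, the limit $F_\infty$ is entire and $F_\infty(0)=1$. Set
$$h_t=\prod_{s=0}^{t-1}(I+\xi\rho_sT)\,J^+\boldsymbol y,\qquad \widehat w_k=w_0+F_k(T)J^+\boldsymbol y .$$

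**Assumption 1.** We have $\boldsymbol\varphi(w_0)=0$ and $\mu_0^2I\preceq JJ^\top\preceq\mu_1^2I$ with $\mu_0>0$. The set $\mathcal C$ contains the unit ball around every $\widehat w_k$, and $J(\cdot)$ is $L$-Lipschitz on $\mathcal C$.

**Theorem 1 (Trajectory of SGN).** *Under Assumption 1, let*
$$\Gamma=\frac L\lambda,\qquad \vartheta=\frac1\lambda\sup_{t\ge0}\,\sup_{w\in\mathcal C}\big\|(S(w)-S(w_0))h_t\big\| .$$
*There is a constant $C$, depending only on $\xi,\mu_0,\mu_1$ and $\|\boldsymbol y\|$, with the following property. If $\varepsilon:=e^{C(1+\Gamma)}(\lambda+\vartheta)\le1$, then the projection in (2) is never active, the iterates converge, and*
$$\|w_k-\widehat w_k\|\le\varepsilon,\qquad \|r_k-\rho_k\boldsymbol y\|\le\varepsilon\,(k+1)^{-(1+\xi)/2}\qquad\text{for all }k .$$

The proof is in Appendix A.

**Remark 2 (The kernel regime at any depth).** Both $\vartheta$ and $\|F_\infty(T)-I\|$ are at most $\Gamma e^{C(1+\Gamma)}$. When $L\ll\lambda\ll1$, Theorem 1 therefore gives
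$$\|w_\infty-w_0-J^+\boldsymbol y\|\le C(\lambda+L/\lambda),$$
which is the usual minimum-norm bias.

### 4.2 The Infinite-Width Limit

For the network (1), let $\mathcal H=L^2(\pi;\mathbb R^{d+1})$ and $g_x=\nabla_\theta\phi(x;\cdot)\in\mathcal H$. The NTK is $K(x,x')=\langle g_x,g_{x'}\rangle_{\mathcal H}$, and $\mathbf K$ is its Gram matrix on the training inputs.

On $\mathcal H$, let $P$ be the projector onto the span of the $g_{x_j}$, and write $\Pi=I-P$. Define
$$q_0=\sum_j(\mathbf K^{-1}\boldsymbol y)_j\,g_{x_j},\qquad \widehat S(\theta)=\frac1n\sum_jy_j\nabla_\theta^2\phi(x_j;\theta),$$
where $\widehat S$ acts by pointwise multiplication.

**Theorem 2 (Infinite-width limit).** *Fix a training set with $\mathbf K\succ0$. Run SGN without projection on (1), with $\lambda\to0$ and $\lambda\sqrt m\to\Lambda\in(0,\infty]$ as $m\to\infty$. With probability tending to one, it converges to an interpolant $w_\infty$. For every $\|x\|\le1$ and $k\in\mathbb N\cup\{\infty\}$, the prediction $\varphi(x;w_k)$ converges in probability to*
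$$f_{k,\Lambda}(x)=\sum_{i\ge0}a_{k,2i}\Big(\frac n\Lambda\Big)^{2i}\big\langle g_x,(\Pi\widehat S^2)^iq_0\big\rangle_{\mathcal H}.\tag{3}$$
*Moreover, $\sup_k\|w_k-w_0\|$ is bounded in probability.*

The term $i=0$ is $1-\rho_k$ times the NTK interpolant. Every other term vanishes on the training inputs and has degree $2i+1$ in the labels. For example, $\xi=2$ gives $F_\infty(z)=1-2z$, and hence the NTK interpolant. The choice $\xi=3$ gives $F_\infty(z)=1-12z-18z^2$, and hence a cubic correction.

By the last assertion, the result also holds with high probability under projection onto a sufficiently large ball whose radius does not depend on $m$.

## 5 Generalization of SGN beyond Kernel Methods

### 5.1 Noisy Parities and the Kernel Barrier

Let $\ell$ be a multiple of four. The input is
$$x=\Big(\tfrac12,\ \epsilon z,\ \tfrac12n^{-5/2}\zeta\Big),\qquad z\in\{\pm1\}^\ell,\quad\zeta\in\{\pm1\}^{n^5},$$
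with independent uniform signs. It consists of a bias coordinate, $\ell$ candidate bits of amplitude $\epsilon$, and many irrelevant bits.

For an unknown set $U\subset[\ell]$ of size $\ell/2$, let $\chi_U=\prod_{u\in U}z_u$. The label is $\chi_U$, flipped independently with probability $(1-\nu)/2$, where $\nu\in(0,1]$ is fixed. Thus $f^\star=\nu\chi_U$, and the zero predictor has excess risk $\nu^2$.

The following dimension bound is standard; see Kamath et al. (2020) and Hsu (2021).

**Proposition 1 (Kernel barrier).** *Let $K'$ be any kernel chosen without the labels. Every method whose predictor lies in the span of the functions $K'(\cdot,x_j)$ has expected excess risk at least $\nu^2\big(1-n/\binom{\ell}{\ell/2}\big)$ on average over $U$.*

*Proof.* Given the inputs and the kernel, the span has dimension at most $n$ and does not depend on $U$. The parities are orthonormal, so the squared norms of their projections onto it sum to at most $n$. ∎

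### 5.2 An Exponential Separation

Set $\varsigma=1$ if $\lfloor\xi\rfloor\equiv0$ or $1\pmod4$, and $\varsigma=-1$ otherwise.

**Theorem 3 (Generalization of SGN).** *Let $\sigma=\tanh$, and let $\xi>1$ be a non-integer. Take $\epsilon=\ell^{-\lceil12\xi\rceil-2}$ and $n=\ell^{10Q}$, where $Q$ is a sufficiently large integer depending only on $\xi$ and $\nu$.*

*There are deterministic numbers $\Lambda_\ell>0$ and decreasing functions $A_\ell\ge0$, independent of $U$, such that the following holds for every $U$. As $\ell\to\infty$, we have $\mathbb P(\mathbf K\succ0)\to1$ and*
$$\sup_{\Lambda\in[\Lambda_\ell/2,\,\infty]}\ \frac{\|f_{\infty,\Lambda}-\varsigma A_\ell(\Lambda)f^\star\|_{L^2}}{1+A_\ell(\Lambda)}\longrightarrow0\quad\text{in probability}.$$
*The amplitudes satisfy*
$$A_\ell(2\Lambda_\ell)\le4^{-\ell},\qquad A_\ell(\Lambda_\ell)=1,\qquad A_\ell(\Lambda_\ell/2)\ge4^\ell .$$

The proof is in Appendix B. We have not optimized the exponents. The input distribution has finite support, so Theorem 2 transfers the conclusion to all sufficiently wide finite networks, for each fixed choice of $\Lambda$.

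**Remark 3 (Benefit of cumulative preconditioning).** Take $\xi=3/2$ or $\xi=9/2$, and $\lambda=\Lambda_\ell/\sqrt m$. Then SGN interpolates $\mathrm{poly}(\ell)$ noisy labels and its excess risk tends to zero. By Proposition 1, kernel methods need exponentially many samples to improve on the zero predictor by a constant. In particular, the threshold $m^{-1/2}$ for kernel behavior is sharp.

**Remark 4 (Sensitivity to the hyperparameters).** For $\varsigma=1$, the sign of the predictor is asymptotically correct throughout $\Lambda\in[\Lambda_\ell/2,\Lambda_\ell]$. Its magnitude requires tuning. Doubling $\Lambda_\ell$ gives an essentially zero predictor, while halving it gives exponentially large square loss. For $\xi=5/2$ and $\Lambda=\Lambda_\ell$, SGN learns $-f^\star$.

**Remark 5 (Training curves and stability).** For a fixed $\xi$, all these values of $\Lambda$ give the same limiting residuals $\rho_k\boldsymbol y$ and the same constant tangent kernel. These quantities therefore do not determine how SGN generalizes. There is no conflict with the stability bound of Cayci (2025, Theorem 2), which requires $\xi/\lambda$ to be bounded.

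### 5.3 Generalization Analysis of SGN

We outline the proof. Let $\bar g=\mathbb E[y\,g_x]$ and $\bar S=\mathbb E[y\,\nabla_\theta^2\phi(x;\cdot)]$.

**Symmetry.** The population version of the $i$-th term in (3) is proportional to $\langle g_x,\bar S^{2i}\bar g\rangle_{\mathcal H}$. By sign symmetry, this function is an exact nonnegative multiple of the parity.

**Selection of neurons.** High powers of $\bar S$ concentrate on the rare neurons whose Hessians correlate with the labels. We show that $\bar g$ has enough overlap with their leading eigenvectors.

**Concentration.** On those neurons the signal is inverse-polynomial in $\ell$. The relevant powers are polynomial in $\ell$, so polynomially many samples estimate them to small relative error.

**Summation.** The high-order even coefficients of $F_\infty$ all have sign $\varsigma$. The dominant terms therefore add without cancellation, and the damping sets their total amplitude.

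## 6 Conclusions

We identified the interpolant selected by full-batch SGN at small damping, down to the scale $m^{-1/2}$. At that scale, the memory of the preconditioner can improve sample complexity exponentially over every kernel method, and it can also reverse the predictions. Natural next problems are the limit under mini-batch sampling, the verification of Theorem 1 for deep networks at critical damping, and separations at polynomial width.

## Appendix A. Proofs for Section 4

**Lemma 1 (Coefficients of $F_k$).** *Write $a_i=a_{\infty,i}$.*

1. *For all $i\ge1$ and $k\le\infty$, we have $|a_{k,i}|\le(Ci^{-\xi})^i$.*
2. *If $\xi$ is not an integer, then $\varsigma a_i\ge(i^{-\xi}/C)^i$ for all sufficiently large even $i$.*

*Proof.* For $|z|\ge1$,
$$|F_k(z)|\le C\prod_{s\ge1}(1+C|z|s^{-\xi})\le e^{C|z|^{1/\xi}}.$$
Cauchy's estimate on the circle $|z|=i^\xi$ proves part 1.

For part 2, put $q=\lfloor\xi\rfloor$. The number $\rho_s$ has sign $(-1)^{\min(s,q)}$ and size $|\rho_s|\asymp(s+1)^{-\xi}$, and $|\rho_s|$ decreases for $s\ge q$. Up to an additive polynomial, $F_\infty$ equals $G(z)\prod_{s<q}(1+\xi\rho_sz)$, where
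$$G(z)=\sum_{t\ge q}(\rho_t-\rho_{t+1})\prod_{s=q}^{t-1}(1+\xi\rho_sz).$$
The sum over $t$ telescopes, so the coefficients of $G$ are
$$G_i=\xi^i\sum_{q\le s_1<\dots<s_i}\rho_{s_1}\cdots\rho_{s_i}\,\rho_{s_i+1},\qquad i\ge1 .$$

All summands have sign $(-1)^{q(i+1)}$. Keeping the one with the smallest indices gives $|G_i|\ge(i^{-\xi}/C)^i$. Summing over the last index gives
$$|G_{i+1}|\le\xi|G_i|\sum_{s\ge i}|\rho_s|=o(|G_i|).$$
Hence $a_i=(1+o(1))\,\xi^q\rho_0\cdots\rho_{q-1}G_{i-q}$. For even $i$, its sign is $(-1)^{q(q-1)/2}=\varsigma$. ∎

### Proof of Theorem 1

Implied constants depend only on $\xi,\mu_0,\mu_1$ and $\|\boldsymbol y\|$. Let $\xi'=(1+\xi)/2$, $\Delta_t=\xi H_t^{-1}J_t^\top r_t$ and $\widehat\Delta_t=\widehat w_{t+1}-\widehat w_t$. Define
$$B_t=\sum_{s<t}(s+1)\|\Delta_s\|,\qquad E_t=\sum_{s<t}(s+1)\|\Delta_s-\widehat\Delta_s\| .$$
Put $R=e^{C_0(1+\Gamma)}$, with $C_0$ fixed below, and $\delta=\lambda(1+\Gamma R)^3$. Taking the constant in the theorem large makes $\delta$ as small as needed.

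We prove by induction that at each step $t$ the projection is inactive, $B_{t+1}\le R$, and
$$r_{t+1}=\Big(1-\frac{\xi}{t+1}\Big)r_t+O\Big(\frac{\delta\|r_t\|}{t+1}\Big).\tag{4}$$

Assume this for all earlier steps. For small $\delta$, the error in (4) at step $s$ is at most $(\xi-\xi')\|r_s\|/(s+1)$. Iterating gives the first bound below. Subtracting the recursion for $\rho_s\boldsymbol y$ and using $\xi>\xi'$ gives the second:
$$\|r_s\|\le C_1(s+1)^{-\xi'},\qquad \|r_s-\rho_s\boldsymbol y\|=O\big(\delta(s+1)^{-\xi'}\big),\qquad s\le t.\tag{5}$$
Here $C_1$ depends only on $\xi$ and $\|\boldsymbol y\|$.

**Inverting the preconditioner.** Let $\bar J$ be the mean of $J_0,\dots,J_t$, and let $\Sigma=\sum_{s\le t}(J_s-\bar J)^\top(J_s-\bar J)$. Then
$$H_t=\lambda I+\Sigma+(t+1)\bar J^\top\bar J .$$
We have $\max_{s\le t}\|w_s-w_0\|\le B_t$ and $\sum_{s\le t}\|w_t-w_s\|\le B_t$. Since $B_t\le R$,
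$$\|\bar J-J\|\le\lambda\Gamma R,\qquad \|\Sigma\|\le\sum_{s\le t}\|J_s-J_t\|^2\le(\lambda\Gamma R)^2 .$$

Set $V=(I+\Sigma/\lambda)^{-1}$ and $G=V\bar J^\top\big(\bar JV\bar J^\top+\frac\lambda{t+1}I\big)^{-1}$. Multiplication by $H_t$ verifies the identities
$$(t+1)H_t^{-1}\bar J^\top=G,\qquad \lambda H_t^{-1}=V-G\bar JV .$$
The right-hand sides differ from $J^+$ and $\Pi$, respectively, by $O(\lambda(1+\Gamma R)^2)$.

**Bounding the step.** Define
$$D_t=(t+1)(J_t-\bar J)=\sum_{s<t}(s+1)(J_{s+1}-J_s),$$
so that $\|D_t\|\le\lambda\Gamma B_t$. Then
$$(t+1)\Delta_t=\xi\big(G+H_t^{-1}D_t^\top\big)r_t=\xi\big(J^++\lambda^{-1}\Pi D_t^\top\big)r_t+O(\delta\|r_t\|).\tag{6}$$
The first equality, with $\|G\|\le2/\mu_0$ and $\|H_t^{-1}\|\le1/\lambda$, gives
$$B_{t+1}\le B_t+\xi(2/\mu_0+\Gamma B_t)\|r_t\| .$$
The same inequality holds at earlier steps. By (5) and $\xi'>1$, it follows that $B_{t+1}\le e^{C_0(1+\Gamma)}$, with $C_0$ depending only on $\xi,\mu_0$ and $C_1$. This fixes $C_0$.

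**Comparing with the closed form.** We have $(t+1)\widehat\Delta_t=\xi\rho_th_t$ and $h_{t+1}-h_t=\xi\rho_tTh_t$. Consequently,
$$(t+1)\widehat\Delta_t=\xi\rho_t\Big(J^+\boldsymbol y+T\sum_{s<t}(s+1)\widehat\Delta_s\Big).\tag{7}$$
Let $S_s$ be the average of $S(\cdot)$ over the segment $[w_s,w_{s+1}]$. Then $\|S_s\|\le L\|\boldsymbol y\|$ and $D_t^\top\boldsymbol y=\sum_{s<t}(s+1)S_s\Delta_s$. Decompose
$$S_s\Delta_s-S(w_0)\widehat\Delta_s=S_s(\Delta_s-\widehat\Delta_s)+(S_s-S(w_0))\widehat\Delta_s .$$
Subtracting (7) from (6), and using (5) and $\sum_s|\rho_s|<\infty$, we obtain
$$E_{t+1}\le E_t+C(t+1)^{-\xi'}\big(\Gamma E_t+\vartheta+\delta(1+\Gamma R)\big).$$
Discrete Grönwall gives $E_{t+1}\le e^{O(1+\Gamma)}(\lambda+\vartheta)\le\varepsilon\le1$. Hence $w_t+\Delta_t$ lies in the unit ball around $\widehat w_{t+1}$, and the projection is inactive.

**Closing the induction.** Lipschitz continuity of the Jacobian gives $r_{t+1}=r_t-J\Delta_t+O(LR\|\Delta_t\|)$. Substituting (6), with $JJ^+=I$ and $J\Pi=0$, proves (4).

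The stated bounds follow from $\|w_k-\widehat w_k\|\le E_k$ and (5). The iterates converge because $\sum_t\|\Delta_t\|\le R$. ∎

### Proof of Theorem 2

Constants may depend on the data, $\sigma$, $\xi$ and $\Lambda$. Put $\beta=\sqrt{\log m/m}$, and let $\|v\|_\infty$ be the largest Euclidean norm of a neuron block of $v$.

**Applying Theorem 1.** With probability tending to one, all initial outer weights are at most $2\sqrt{\log m}$ in modulus, and $JJ^\top$ is close to $\mathbf K$. We work on this event.

On $\{\|w-w_0\|_\infty\le2\}$, each neuron block of the first three derivatives of $\varphi$ is $O(\beta)$. The Hessian is block diagonal, so we may take $L=C\beta$. Then $\Gamma=O(\sqrt{\log m})$.

The norm $N(v)=\|v\|_\infty+\beta\|v\|$ satisfies
$$N(J^+\boldsymbol y)\le C\beta,\qquad N(\Pi v)\le CN(v),\qquad N(S(w_0)v)\le C\beta N(v).$$
Therefore $N(h_t)$ and $N(\widehat w_k-w_0)$ are at most $\beta e^{C(1+\Gamma)}$. For large $m$, Assumption 1 holds with
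$$\mathcal C=\big\{w:\ \|w-w_0\|_\infty\le2,\ \|w-w_0\|\le e^{C(1+\Gamma)}\big\}.$$
On this set, $\|(S(w)-S(w_0))h_t\|\le C\beta\|w-w_0\|\,\|h_t\|_\infty$. Hence $\vartheta\le\beta e^{C(1+\Gamma)}$.

It follows that $\varepsilon\to0$. Indeed, $\Gamma$ is bounded when $\lambda\ge m^{-1/4}$, and $\varepsilon\le m^{-1/4+o(1)}$ otherwise. The projection is inactive, so Theorem 1 describes the unprojected method. Taylor's formula gives, uniformly in $k\le\infty$,
$$\varphi(x;w_k)=\sum_{i\ge0}a_{k,i}\nabla\varphi(x;w_0)^\top T^iJ^+\boldsymbol y+o(1).\tag{8}$$

**Passing to the limit.** Identify a parameter vector $v$ with the function that takes the value $\sqrt m\,v^{(i)}$ at the $i$-th initial neuron. The Euclidean inner product becomes the $L^2$ inner product for the empirical distribution of the neurons. The gradient $\nabla\varphi(x;w_0)$ becomes $g_x$, and $T$ becomes $\frac n{\lambda\sqrt m}\Pi\widehat S$, with the empirical projector $\Pi=I-P$.

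Each term of (8) is a continuous function of finitely many empirical averages. By the law of large numbers, applied to each half of the neurons, it converges to $a_{k,i}(n/\Lambda)^i\langle g_x,(\Pi\widehat S)^iq_0\rangle_{\mathcal H}$.

To control the tail, let $M_u$ be the empirical $L^2$ norm of $(1+|c|)^u$. For $q$ in the range of $P$ and $u\ge1$, we have $\|\widehat S^uq\|\le C^uM_{u+1}\|q\|$. Also $M_uM_v\le M_{u+v}$. Expanding every $\Pi$ as $I-P$ therefore gives
$$\|T^iJ^+\boldsymbol y\|\le C^{i+1}M_{2i},\qquad \mathbb EM_{2i}\le(Ci)^i .$$
By Lemma 1 and $\xi>1$, the series $\sum_i\sup_k|a_{k,i}|\,\|T^iJ^+\boldsymbol y\|$ is dominated by one with summable expectations, uniformly in $m$. This justifies the termwise limit and shows that $\sup_k\|w_k-w_0\|$ is bounded in probability.

**Removing odd powers.** Let $\mathsf R=\mathrm{diag}(-1,I_d)$. The orthogonal involution $q\mapsto\mathsf Rq(\mathsf R\,\cdot)$ of $\mathcal H$ negates every $g_x$ and anticommutes with $\widehat S$. If it negates $q$, then it fixes $\widehat Sq$, so $\widehat Sq$ is orthogonal to every $g_x$. Odd powers therefore contribute nothing, and $(\Pi\widehat S)^{2i}q_0=(\Pi\widehat S^2)^iq_0$. This proves (3). ∎

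## Appendix B. Proofs for Section 5

Throughout, $\ell$ is large and constants depend only on $\xi$ and $\nu$. We write $\mathrm{poly}$ for a quantity bounded by $\ell^C$, with $C$ independent of $Q$. We fix $Q$ so large that each of the finitely many such bounds below is at most $n^{1/100}$.

Write $W=(b,W_z,W_\zeta)$, $\psi=1+|c|$ and $s(\theta)=\|\bar S(\theta)\|$. The first three $\theta$-derivatives of $\phi$ have Frobenius norm at most $C\psi$. Define
$$i_0=(\ell\epsilon)^{-2},\qquad i_\star=\ell^6i_0,\qquad i_1=\ell^3i_\star,\qquad \tau_i=(\mathbb E_\pi s^{2i})^{1/(2i)},\qquad \bar\tau_i=\ell^{-6\xi}\sqrt i .$$
Note that $\bar\tau_i\ge1$ for $i\ge i_0$.

For $\boldsymbol h\in\mathbb R^n$, let $\mathcal K\boldsymbol h=\sum_j(\mathbf K^{-1}\boldsymbol h)_jK(\cdot,x_j)$ be its NTK interpolant. We apply $\mathcal K$ to a function through its training values.

**Lemma 2 (Kernel interpolation).** *There is a deterministic $\kappa\in[1/C,2]$ such that the following hold with probability tending to one.*

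1. *We have $\mathbf K\succeq\kappa I/2$, and $\|\mathcal K\boldsymbol h\|_{L^2}\le C\|\boldsymbol h\|/\sqrt n$ for every $\boldsymbol h$.*
2. *For $\boldsymbol h=\boldsymbol y$ and $\boldsymbol h=(f^\star(x_j))_j$, we have $\|\mathbf K^{-1}\boldsymbol h-\boldsymbol h/\kappa\|\le n^{1/4}$ and $\|\mathcal K\boldsymbol h\|_{L^2}\le Cn^{-1/4}$.*

*Proof.* Every input has squared norm $r^2=\frac12+\ell\epsilon^2$. By Hermite expansion, $K(x,x')=\mathsf k(x\cdot x')$ for a power series $\mathsf k$ with nonnegative coefficients. It satisfies $\mathsf k(r^2)\le2$, and its linear coefficient is at least $(\mathbb E\sigma'(W\cdot x))^2\ge1/C$.

Let $\mathsf k_0(v)$ be the Taylor polynomial of degree $Q$ of $\mathsf k(\frac14+v)$. The $u$-th Taylor coefficient lies in $[0,2\cdot4^u]$. Thus $K_0(x,x')=\mathsf k_0(\epsilon^2z\cdot z')$ is a positive semidefinite kernel. Since $\ell\epsilon^2\le\ell^{-29}$,
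$$|K(x,x')-K_0(x,x')|\le Cn^{-2}\qquad\text{whenever }|\zeta\cdot\zeta'|\le n^3 .$$
For independent inputs, the condition fails with probability at most $2e^{-n/2}$. Put
$$\kappa=\mathsf k(r^2)-\mathsf k_0(\ell\epsilon^2)\ge\mathsf k(r^2)-\mathsf k(r^2-\tfrac14)\ge1/C .$$
With probability tending to one, the Gram matrix $\mathbf K_0$ of $K_0$ then satisfies
$$\|\mathbf K-\kappa I-\mathbf K_0\|\le C/n.\tag{9}$$
Moreover, $\|K(\cdot,x_j)-K_0(\cdot,x_j)\|_{L^2}\le Cn^{-2}$ for every $j$.

Let the columns of $\Phi$ contain the training values of the $N\le2n^{1/10}$ parities of $z$ of degree at most $Q$. Since $\mathbb E\|\Phi^\top\Phi/n-I\|_F^2\le N^2/n\to0$, we may assume $\Phi^\top\Phi\succeq nI/2$.

For $\boldsymbol\alpha=\mathbf K^{-1}\boldsymbol h$, the function $\sum_j\alpha_jK_0(\cdot,x_j)$ lies in the span of these parities. By (9), its vector of training values is $\boldsymbol h-\kappa\boldsymbol\alpha+O(\|\boldsymbol h\|/n)$. Hence
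$$\|\mathcal K\boldsymbol h\|_{L^2}\le Cn^{-1/2}\|\boldsymbol h-\kappa\boldsymbol\alpha\|+Cn^{-3/2}\|\boldsymbol h\|.\tag{10}$$
Together with (9), this proves part 1.

For the two vectors in part 2, $Q<\ell/2$ implies $\mathbb E\|\Phi^\top\boldsymbol h\|^2\le nN$. Their projections onto the range of $\Phi$, which contains that of $\mathbf K_0$, therefore have norm $O_{\mathbb P}(\sqrt N)$. The same bound holds for $\|(\kappa I+\mathbf K_0)^{-1}\boldsymbol h-\boldsymbol h/\kappa\|$. Part 2 now follows from (9) and (10). ∎

Define the deterministic amplitudes
$$\mathsf A_i=\frac n{\kappa\nu^2}\|\bar S^i\bar g\|_{\mathcal H}^2 .$$
By permutation symmetry, they do not depend on $U$.

**Lemma 3 (Population terms).**

1. *On the input support, $\frac n\kappa\langle g_x,\bar S^{2i}\bar g\rangle_{\mathcal H}=\mathsf A_if^\star(x)$.*
2. *We have $\tau_{i_\star}\ge\sqrt{i_\star}/(C\ell)$.*
3. *If $i_0<i\le i_1$ and $\tau_i\ge\bar\tau_i$, then $\mathsf A_i\ge n^{0.9}\tau_i^{2i}$.*

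*Proof of part 1.* Let $O$ flip the signs of some non-bias coordinates, acting on both $x$ and $W$. Let $\chi(O)=\pm1$ be its effect on $\chi_U$. Since $\phi(Ox;O\theta)=\phi(x;\theta)$,
$$g_{Ox}(O\theta)=Og_x(\theta),\qquad \bar g(O\theta)=\chi(O)O\bar g(\theta),\qquad \bar S(O\theta)=\chi(O)O\bar S(\theta)O .$$
The measure $\pi$ is invariant under $O$. Thus $h(x)=\langle g_x,\bar S^{2i}\bar g\rangle_{\mathcal H}$ satisfies $h(Ox)=\chi(O)h(x)$. The flips act transitively on the support, so $h$ is a multiple of $\chi_U$. The identity $\mathbb E[yh(x)]=\|\bar S^i\bar g\|_{\mathcal H}^2$ determines the multiple.

*Proof of part 2.* For a large absolute constant $v_0$, consider the event
$$|c|\ge\sqrt{i_\star},\qquad b/2\in[v_0,v_0+1],\qquad \max_u\big|(W_z)_u-\ell\epsilon^{-1}\mathbf 1_{u\in U}\big|\le1,\qquad \|W_\zeta\|^2\le4n^5 .$$
Since $\ell^3\epsilon^{-2}\le i_\star$, it has $\pi$-probability at least $e^{-Ci_\star}$. On this event,
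$$W\cdot x=v(z)+Z,\qquad \Big|v(z)-\frac b2-\ell\sum_{u\in U}z_u\Big|\le1,$$
where $Z$ is a Rademacher sum of variance at most one, independent of $z$.

The slice $\sum_{u\in U}z_u=0$ has probability at least $1/\ell$, and $\chi_U$ is constant on it. We have $|\sigma''|\le1$ everywhere, $\sigma''\le0$ on $[0,\infty)$, and $\sigma''(v)\le-e^{-2v}/C$ for $v\ge1$. Using $\mathbb P(|Z|\le2)\ge3/4$ and Hoeffding's inequality, we find on this slice that
$$\mathbb E_Z\sigma''(v+Z)\le-e^{-2v_0}/C+e^{-(v_0-1)^2/2}.$$
For large $v_0$, the right-hand side is a negative constant.

Off the slice, $|v|\ge\ell$, and hence $|\mathbb E_Z\sigma''(v+Z)|\le Ce^{-\ell}$. The $(b,b)$ entry of $\bar S$ is $\frac c4\mathbb E[y\sigma''(W\cdot x)]$. Thus $s\ge\sqrt{i_\star}/(C\ell)$ on the event, which proves part 2.

*Proof of part 3.* Put $M=\sqrt{i\ell}$, $\delta=\ell\epsilon\sqrt i\ge1$ and $t=\ell^{-6\xi-1}/i$. Define
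$$\mathcal D=\{\theta:\ s\ge\tau_i/2,\ |c|\le M,\ |b|\le M\}.$$
By Cauchy–Schwarz and $\tau_i\ge\bar\tau_i$,
$$\mathbb E_\pi[s^{2i}\mathbf 1_{\mathcal D^c}]\le4^{-i}\tau_i^{2i}+(Ci)^ie^{-i\ell/4}\le\tau_i^{2i}/2.\tag{11}$$
On $\mathcal D$, we have $s\le CM$, and our parameter choices give
$$M\delta/s^2\le4\ell^{-1/2},\qquad Mt/s\le2\ell^{-1/2}/i.\tag{12}$$
In particular, $\delta=o(s)$.

Fix $\theta\in\mathcal D$. Let $e_b$ be the unit vector in the bias coordinate, and let primes denote evaluation at $\theta'=\theta+te_b$. The non-bias part of $x$ has mean zero and covariance at most $\epsilon^2I$. By Cauchy–Schwarz, at both points,
$$\bar S=\bar S_{bb}e_be_b^\top+O(1+\epsilon M),\qquad \bar g=\bar g_be_b+O(1+\epsilon M).$$
These errors are $O(\delta)$. Each of $\bar S$ and $\bar S'$ therefore has one dominant eigenvalue, and all its other eigenvalues are $O(\delta)$. The dominant unit eigenvectors $e,e'$ can be chosen to equal $e_b+o(1)$.

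Since $\|\bar S'-\bar S\|\le CMt$, the Davis–Kahan bound and (12) give
$$\|e'-e\|\le CMt/s,\qquad (s')^{2i}\ge s^{2i}/2 .$$
Taylor's formula gives $\bar g'-\bar g=t\bar S'e_b+O(Mt^2)$, so $|e'\cdot(\bar g'-\bar g)|\ge st/2$.

Suppose $|e\cdot\bar g|\le st/8$. Then $\|\bar g(\theta)\|\le C\delta$, and (12) gives
$$|e'\cdot\bar g'|\ge st/2-st/8-CM\delta t/s\ge st/8 .$$
So the overlap with the dominant eigenvector is at least $st/8$ at one of the two points. Consequently,
$$\|\bar S^i\bar g(\theta)\|^2+\|\bar S^i\bar g(\theta')\|^2\ge s^{2i}t^2/C .$$
The Gaussian densities at $\theta$ and $\theta'$ differ by at most a factor of two. Integrating over $\mathcal D$ and using (11), we obtain $\|\bar S^i\bar g\|_{\mathcal H}^2\ge\tau_i^{2i}/\mathrm{poly}$. This proves part 3. ∎

For $i\ge1$, define
$$\Psi_i(x)=\big\langle g_x,\widehat S^2(\Pi\widehat S^2)^{i-1}q_0\big\rangle_{\mathcal H}.$$

**Lemma 4 (Empirical terms).** *With probability tending to one, the following hold uniformly on the input support.*

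1. *For $i\le i_0$, we have $|\Psi_i|\le C\sqrt n\,(4n^{-2/3})^i$.*
2. *For $i_0<i\le i_1$, we have $|\Psi_i-\mathsf A_if^\star|\le n^{0.85}\max(\tau_i,\bar\tau_i)^{2i}$.*
3. *For every $i$, we have $|\Psi_i|\le\sqrt n\,(Ci)^i$.*

*Proof.* We work on the event of Lemma 2, on which $\|q_0\|_{\mathcal H}\le C\sqrt n$.

**A negligible set of neurons.** Let $\widehat g=\frac1n\sum_jy_jg_{x_j}$. For fixed $\theta$, the expected value of $\|\widehat S-\bar S\|_F+\|\widehat g-\bar g\|$ is at most $C\psi/\sqrt n$. By McDiarmid's inequality, it exceeds $\psi n^{-0.45}$ with probability at most $\exp(-n^{0.1}/C)$.

Let $\mathcal B$ be the set of $\theta$ at which this threshold is exceeded or $|c|>i_1$. By Fubini's theorem and Markov's inequality, $\pi(\mathcal B)\le3e^{-i_1^2/2}$ with probability tending to one. Outside $\mathcal B$, Lemma 2 gives
$$\psi\le\mathrm{poly},\qquad \|\widehat S-\bar S\|\le n^{-2/5},\qquad \Big\|\frac\kappa nq_0(\theta)-\bar g(\theta)\Big\|\le\mathrm{poly}\cdot n^{-1/4}.\tag{13}$$

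All integrands in parts 1 and 2 are bounded by $n(C\psi)^{2i_1+2}$. By Cauchy–Schwarz, their integrals over $\mathcal B$ are at most $n^{-10i_1}$. We absorb these contributions into the bounds below.

**Typical neurons.** Let $\mathcal G=\{\epsilon\|W_z\|_1\le1/2\}$. A union bound over sign vectors gives
$$\pi(\mathcal G^c)\le2^\ell e^{-\ell i_0/8}\le e^{-\ell i_0/9}.$$
The functions $\sigma'$ and $\sigma''$ are bounded and analytic on the strip $|\mathrm{Im}\,v|\le1$. For $\theta\in\mathcal G$ and fixed $\zeta$, Taylor expansion in $\epsilon W_z\cdot z$ therefore approximates $\nabla_\theta^2\phi$ to within $C\psi2^{-\ell/2}$ by a polynomial in $z$ of degree less than $\ell/2$. Such polynomials are orthogonal to $\chi_U$. Thus $s\le C\psi2^{-\ell/2}$ on $\mathcal G$, and
$$\|\widehat S\|\le n^{-1/3}\quad\text{on }\mathcal G\setminus\mathcal B.\tag{14}$$

**Expanding the projectors.** Let $\mathcal U$ consist of all $q$ with $\|q\|_{\mathcal H}\le1$ and $\|q(\theta)\|\le C\sqrt n\,\psi$. For suitable $C$, it contains every $g_x/2$ and, by Lemma 2, every unit vector in the range of $P$. Set
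$$\omega_u=\sup_{q\in\mathcal U}\mathbb E_\pi\big[\|q(\theta)\|^2\|\widehat S(\theta)\|^{2u}\big].$$
By Cauchy–Schwarz, $|\langle q,\widehat S^{2u}q'\rangle_{\mathcal H}|\le\omega_u$ for $q,q'\in\mathcal U$. Substituting $\Pi=I-P$ gives
$$\Psi_i(x)=\sum_{r\ge1}\ \sum_{\substack{u_1+\dots+u_r=i\\ u_1,\dots,u_r\ge1}}(-1)^{r-1}\big\langle g_x,\widehat S^{2u_1}P\widehat S^{2u_2}\cdots P\widehat S^{2u_r}q_0\big\rangle_{\mathcal H}.\tag{15}$$
Each summand has modulus at most $C\sqrt n\,\omega_{u_1}\cdots\omega_{u_r}$.

**Part 1.** For $u\le i_0$, (13) and (14) give
$$\omega_u\le n^{-2u/3}+n(Ci_1)^{2u+2}e^{-\ell i_0/9}+n^{-10i_1}\le2n^{-2u/3},$$
because $\log(ni_1)=o(\ell)$. The sum (15) has $2^{i-1}$ terms, which proves part 1.

**Part 2.** Put $\tau=\max(\tau_i,\bar\tau_i)\ge1$ and $\tilde s=\max(s,\tau)$. Then $\mathbb E_\pi\tilde s^{2i}\le2\tau^{2i}$. Outside $\mathcal B$, for $u\le i$,
$$\|\widehat S\|^{2u}\le2\tilde s^{2u},\qquad \|\widehat S^{2i}-\bar S^{2i}\|\le4i\,n^{-2/5}\tilde s^{2i}.$$
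By (13) and part 1 of Lemma 3, the term $r=1$ of (15) differs from $\mathsf A_if^\star$ by at most $\mathrm{poly}\cdot n^{3/4}\tau^{2i}$.

For the other terms, (14) and Hölder's inequality give
$$\omega_u\tau^{-2u}\le2n^{-2u/3}+\mathrm{poly}\cdot n\,\pi(\mathcal G^c)^{1-u/i}.$$
It follows that
$$\sum_{u\le i/2}\omega_u\tau^{-2u}\le3n^{-2/3},\qquad \max_{u\le i}\omega_u\tau^{-2u}\le\mathrm{poly}\cdot n .$$
In each composition of $i$, all parts except possibly one are at most $i/2$, and these determine the remaining part. The terms with $r\ge2$ therefore total at most
$$\mathrm{poly}\cdot n^{3/2}\tau^{2i}\sum_{r\ge2}r(3n^{-2/3})^{r-1}\le\mathrm{poly}\cdot n^{5/6}\tau^{2i}.$$
This proves part 2.

**Part 3.** The function $q_0$ is a polynomial of degree at most one in $c$. Multiplication by $\widehat S$ raises the degree by at most one, and $\Pi$ preserves polynomials of degree at most $u$ for every $u\ge1$. On such polynomials, the Hermite recurrence gives $\|cq\|_{\mathcal H}\le2\sqrt{u+1}\,\|q\|_{\mathcal H}$. Each of the $2i$ factors $\widehat S$ thus increases the norm by a factor of at most $C\sqrt i$, while $\Pi$ is a contraction. ∎

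### Proof of Theorem 3

**Choice of the damping.** Put $\gamma=n/\Lambda$, and define
$$A_\ell(\Lambda)=\sum_{i_0<i\le i_1}|a_{2i}|\,\gamma^{2i}\mathsf A_i .$$
By Lemma 1, $a_{2i}=\varsigma|a_{2i}|$ throughout this range. By Lemma 3, $\tau_{i_\star}\ge\bar\tau_{i_\star}$, so the term $i=i_\star$ is at least
$$\Big(\frac{\gamma\,i_\star^{1/2-\xi}}{C\ell}\Big)^{2i_\star}.$$
Hence there is a unique $\Lambda_\ell$ with $A_\ell(\Lambda_\ell)=1$, and every $\Lambda\ge\Lambda_\ell/2$ satisfies
$$\gamma\le C\ell\,i_\star^{\xi-1/2}.\tag{16}$$
All powers of $\gamma^2$ in $A_\ell$ exceed $i_0\ge\ell$. This gives the stated bounds at $2\Lambda_\ell$ and $\Lambda_\ell/2$.

**Summing the errors.** Let $\Psi=\sum_{i\ge1}a_{2i}\gamma^{2i}\Psi_i$. We bound $\Psi-\varsigma A_\ell(\Lambda)f^\star$ using Lemmas 1 and 4 together with (16). The indices fall into four groups.

- The terms with $i\le i_0$ total at most $C\sqrt n\sum_{i\ge1}(C\gamma^2n^{-2/3})^i=o(1)$.
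- If $i_0<i\le i_1$ and $\tau_i<\bar\tau_i$, the error is at most $n\,(C\gamma\,i^{1/2-\xi}\ell^{-6\xi})^{2i}\le n\,(C\ell^{-2})^{2i}$. These errors total $o(1)$.
- If $i_0<i\le i_1$ and $\tau_i\ge\bar\tau_i$, part 3 of Lemma 3 bounds the error by $n^{-0.05}|a_{2i}|\gamma^{2i}\mathsf A_i$. These errors total at most $n^{-0.05}A_\ell(\Lambda)$.
- If $i>i_1$, the term is at most $\sqrt n\,(C\gamma\,i^{1/2-\xi})^{2i}\le\sqrt n\,(C\ell^{-1/2})^{2i}$. These terms total $o(1)$.

Therefore, uniformly in $\Lambda\ge\Lambda_\ell/2$ and over the input support,
$$|\Psi-\varsigma A_\ell(\Lambda)f^\star|\le o(1)\,(1+A_\ell(\Lambda)).\tag{17}$$

**Returning to the predictor.** For $q\in\mathcal H$, the function $x\mapsto\langle g_x,Pq\rangle_{\mathcal H}$ is the NTK interpolant of $x\mapsto\langle g_x,q\rangle_{\mathcal H}$. Formula (3) thus reads
$$f_{\infty,\Lambda}=\mathcal K\boldsymbol y+\Psi-\mathcal K\Psi .$$
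By Lemma 2, $\mathcal K\boldsymbol y$ and $\mathcal Kf^\star$ tend to zero in $L^2$, and $\mathcal K$ maps the error in (17) to a function of $L^2$ norm $o(1)(1+A_\ell(\Lambda))$. Hence, with probability tending to one,
$$\|f_{\infty,\Lambda}-\varsigma A_\ell(\Lambda)f^\star\|_{L^2}\le o(1)\,(1+A_\ell(\Lambda))$$
for all $\Lambda\ge\Lambda_\ell/2$. ∎
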